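\documentclass{article}
\usepackage[round]{natbib}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\title{Sharp Asymptotics for Geometry-Aware Instrumental Variable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
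Instrumental variable (IV) regression is a special case of estimation under conditional moment restrictions, which the Sinkhorn Method of Moments (SMM) of Kremer and Sch\"olkopf addresses with regularized optimal transport. Its main theorem asserts $\sqrt n$-consistency at a fixed entropic parameter $\epsilon$. We show that this assertion is false and replace it by an expansion with an asymptotically normal term and two explicit biases, of orders $\epsilon$ and $N/n$, where $N$ is the maximal leverage of the regularized instrument space. The resulting conditions for the parametric rate, $\epsilon=O(n^{-1/2})$ and $N=O(\sqrt n)$, are sharp. We then propose a leave-pair-out version of SMM that has neither bias and the same order of computational cost. It is asymptotically normal, and with residual weights semiparametrically efficient, whenever $N\log n=o(n)$. This condition is sharp as well. For any bounded universal kernel it allows ridge parameters $\alpha\gg(\log n)/n$, where the theory of the variational method of moments needs at least $\alpha\gg n^{-1/2}$. We require neither sample splitting nor a convergence rate for the first stage.
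\end{abstract}

\section{Introduction}

Instrumental variables make it possible to learn the effect of a treatment $T$ on an outcome $Y$ when the two share an unobserved cause. The causal function is characterized by the property that its residual has mean zero given an instrument $Z$. Such a conditional moment restriction (CMR) amounts to infinitely many unconditional ones. A common way to enforce them is to let an adversary search a function space for violations, subject to a data-dependent weighting and a ridge penalty \citep{carrasco2000,bennett2023}.

\citet{kremer2024} derived an estimator of this type from entropic optimal transport. Their Sinkhorn Method of Moments (SMM) weights the moments by their sensitivity to perturbations of the data. Their main result, Theorem~3.11, states that SMM converges at rate $n^{-1/2}$ when the entropic parameter $\epsilon$ is drawn from any fixed interval of positive numbers. It assumes a first-stage estimate with rate $n^{-\zeta}$, $\zeta\le1/2$, and a ridge parameter of order $n^{-\rho}$ with $\rho<\zeta$, and it gives no limit distribution.

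The strongest result we know for a comparable estimator is due to \citet{bennett2023}. They prove asymptotic normality and efficiency of the kernel variational method of moments (VMM), again for ridge parameters much larger than $n^{-\zeta}$. In this work we determine the actual thresholds for both estimators and construct one that goes beyond them.

\paragraph{Our contributions}
\begin{itemize}
\item We give a counterexample to the consistency theorem for SMM, and an explicit condition under which Kernel-SMM is inconsistent for every fixed $\epsilon$ with at most one exception.
\item We derive the limit distribution and the two leading biases of SMM, with or without transport of the instruments. The same theorem gives the sharp regularization threshold for kernel VMM.
\item We propose Pair-SMM, which has a closed-form criterion, and prove that it is asymptotically normal for leverage $N=o(n/\log n)$ instead of $N=o(\sqrt n)$. Efficient estimation and valid inference are possible in this whole range.
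\item We allow a first stage that is computed on the same data and converges arbitrarily slowly. In return we assume more smoothness in the parameter than the two works above.
\item We show by examples that none of the three thresholds can be improved.
\end{itemize}

Section~\ref{sec:background} recalls SMM and states the counterexample. Section~\ref{sec:method} contains the new estimator and the main theorems, Section~\ref{sec:sharp} treats sharpness, and Section~\ref{sec:related} discusses earlier work. All proofs are in Appendix~\ref{app:proofs}.

\section{Sinkhorn Estimation for CMR}\label{sec:background}

Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi=(X,Z)$, where $X=(T,Y)$ and $Z\in\R^{d_z}$. We write $E_n$ for the sample mean and $|\cdot|$ for the Euclidean or Frobenius norm. Given a moment function $\psi(x;\theta)\in\R^m$, the parameter $\theta_0\in\Theta\subset\R^p$ is defined by
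\begin{align}
E[\psi(X;\theta_0)\mid Z]=0\quad\text{a.s.}\label{eq:cmr}
\end{align}
IV regression corresponds to $\psi(x;\theta)=y-f(t;\theta)$.

\paragraph{The SMM criterion}
SMM depends on transport costs $\gamma_t,\gamma_y,\gamma_z\in(0,\infty]$, an entropic parameter $\epsilon$, a penalty $\lambda>0$, a first-stage estimate $\bar\theta_n\in\Theta$ and a Hilbert space $\cH$ of $\R^m$-valued instrument functions. Let $\Gamma_x=\operatorname{diag}(\gamma_tI,\gamma_yI)$ and $\Delta_x=\gamma_t^{-1}\Delta_t+\gamma_y^{-1}\Delta_y$, and let $J_x\psi$ be the Jacobian of $\psi$ in $x$. Define the evaluation map and the \emph{transport weight} by
\begin{align*}
e(z)h&=\big(h(z),\gamma_z^{-1/2}\partial_1h(z),\dots,\gamma_z^{-1/2}\partial_{d_z}h(z)\big)\in\R^q,\\
W(\xi;\vartheta)&=\operatorname{diag}\big(J_x\psi\,\Gamma_x^{-1}J_x\psi^T,\ \psi\psi^T,\dots,\psi\psi^T\big)(x;\vartheta)\in\R^{q\times q}.
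\end{align*}
If $\gamma_z=\infty$, as in Kernel-SMM, only the first block is kept and $q=m$. Vectors in $\R^m$ are padded with zeros when used in $\R^q$.

Put $\alpha=\lambda/\epsilon$. After rescaling $h$ and the objective, Definition~3.3 of \citet{kremer2024} says that the SMM estimator $\hat\theta$ minimizes over $\Theta$ the criterion
\begin{align}
\hat Q(\theta)=\sup_{h\in\cH}\Big\{&2E_n\Big[\big(\psi+\tfrac\epsilon2\Delta_x\psi\big)(X;\theta)^Th(Z)+\tfrac{\epsilon}{2\gamma_z}\psi(X;\theta)^T\Delta_zh(Z)\Big]\nonumber\\
&-E_n\big[(e(Z)h)^TW(\xi;\bar\theta_n)\,e(Z)h\big]-\alpha\|h\|_\cH^2\Big\}.\label{eq:smm}
\end{align}
We treat $\epsilon\ge0$ and $\alpha>0$ as the free parameters and allow any positive semidefinite weight $W$. In particular, $\epsilon=0$, $\gamma_z=\infty$ and the \emph{residual weight} $W=\psi\psi^T$ give the kernel VMM of \citet{bennett2023}.

\begin{proposition}[Counterexample]\label{prop:counter}
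Let $Z$ be uniform on $\{0,1\}\subset[0,1]$, $T=Z$, $Y=\exp(T)$, $\psi(x;\theta)=y-\theta\exp(t)$, $\Theta=[0,2]$ and $\gamma_t=\gamma_y=1$. Either let $\gamma_z=\infty$ and let $\cH$ be a Gaussian reproducing kernel Hilbert space (RKHS), or let $\gamma_z$ be arbitrary and let $\cH$ consist of the affine functions. Then $\theta_0=1$, but for every sample size, penalty and first stage
\[
\hat\theta=\frac1{1+\epsilon/2}.
\]
With $\bar\theta_n=1$ and $\lambda=n^{-1/4}$, all hypotheses of Theorem~3.11 of \citet{kremer2024} hold.
\end{proposition}

The proof given there treats the Laplacian as a bounded operator acting on the averaged moment functional. However, the Laplacian is applied before averaging, and \eqref{eq:cmr} does not restrict $E[\Delta_x\psi(X;\theta_0)\mid Z]$. That proof also bounds the spectrum of the weight operator away from zero, although this operator is compact on an RKHS with bounded kernel. We therefore use a different argument.

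\section{Leave-Pair-Out Method of Moments}\label{sec:method}

Dropping the Laplacian terms from \eqref{eq:smm} removes the bias in Proposition~\ref{prop:counter} and retains the transport weight. A second bias remains. Write $e_i=e(Z_i)$ and $W_i=W(\xi_i;\bar\theta_n)$, let $\dagger$ denote the adjoint in $\cH$, and for $S\subset\{1,\dots,n\}$ put $\hat\Omega_S=n^{-1}\sum_{i\notin S}e_i^\dagger W_ie_i$. Without the Laplacian terms, \eqref{eq:smm} equals
\[
\frac1n\sum_{i,j}\psi(X_i;\theta)^TM_{ij}\psi(X_j;\theta),\qquad M_{ij}=\frac1n e_i(\hat\Omega_\emptyset+\alpha I)^{-1}e_j^\dagger .
\]
The residual of an observation is correlated with the factor multiplying it, both through the term $i=j$ and through the weights inside $M_{ij}$. Since the criterion is quadratic, removing the second dependence requires deleting both members of each pair.

\begin{definition}[Pair-SMM]
Let $\Pi_{ii}=0$ and $\Pi_{ij}=n^{-1}e_i(\hat\Omega_{\{i,j\}}+\alpha I)^{-1}e_j^\dagger$ for $i\ne j$. The Pair-SMM estimator $\check\theta$ is any measurable minimizer over $\Theta$ of
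\[
\check Q(\theta)=\frac1n\sum_{i\ne j}\psi(X_i;\theta)^T\Pi_{ij}\psi(X_j;\theta).
\]
\end{definition}

This estimator depends on $(\epsilon,\lambda)$ only through $\alpha$, so $\epsilon$ may be held fixed. Section~\ref{sec:kernel} shows that all $\Pi_{ij}$ follow from a single large matrix inversion.

\subsection{Consistency and Asymptotic Normality}

We let $\epsilon=\epsilon_n$, $\alpha=\alpha_n$ and $\cH=\cH_n$ be deterministic sequences. The conditions on $\Delta_x\psi$ below are needed only for $\hat\theta$ with $\epsilon>0$.

\begin{assumption}[Identifiability]\label{as:id}
The set $\Theta$ is compact and contains exactly one solution $\theta_0$ of \eqref{eq:cmr}. The functions $\psi$ and $\Delta_x\psi$ are uniformly bounded and continuous in $\theta$.
\end{assumption}
Boundedness and continuity hold, for instance, if both functions are jointly continuous and the data space is compact.

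\begin{assumption}[Weights]\label{as:w}
We have $\bar\theta_n\pto\bar\theta$ for some $\bar\theta\in\Theta$. The weight is defined for $\vartheta$ in an open set containing $\Theta$, $W(\cdot;\bar\theta)$ is bounded, and $\sup_\xi|W(\xi;\vartheta)-W(\xi;\bar\theta)|\to0$ as $\vartheta\to\bar\theta$. For some $c_0>0$,
\[
V(Z):=E[W(\xi;\bar\theta)\mid Z]\succeq c_0I\quad\text{a.s.}
\]
\end{assumption}
No rate is required and $\bar\theta$ may differ from $\theta_0$, so a constant first stage is allowed. For $\gamma_z<\infty$ the lower bound includes the blocks $E[\psi\psi^T\mid Z]$.

\begin{assumption}[Instrument function]\label{as:h}
Each $\cH_n$ is a separable Hilbert space on which $e(z)$ is bounded uniformly in $z$. There is a closed subspace $\cG\subset L^2(P_Z;\R^q)$ that contains $eh:=e(\cdot)h$ for all $n$ and $h\in\cH_n$, whose projection onto the first $m$ coordinates is dense in $L^2(P_Z;\R^m)$, and such that
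\[
\inf_{h\in\cH_n}\big\{\|eh-g\|_{L^2}^2+\alpha_n\|h\|_{\cH_n}^2\big\}\to0\quad\text{for every }g\in\cG .
\]
\end{assumption}
For a fixed space that is dense in $L^2$ it is enough that $\alpha_n\to0$. Sieves are also covered. We impose no approximation rate.

To measure the size of the regularized space, let $\|h\|_\alpha^2=\|eh\|_{L^2}^2+\alpha_n\|h\|_{\cH_n}^2$ and define the \emph{maximal leverage}
\[
N_n=\max\Big\{1,\ \esssup_z\sum_{l=1}^q\sup_{\|h\|_\alpha\le1}(e(z)h)_l^2\Big\}.
\]
This quantity is familiar from kernel ridge regression \citep{bach2013} and plays the role of the number of instruments.

\begin{assumption}[Regularization]\label{as:reg}
$N_n\log n/n\to0$.
\end{assumption}
For a fixed space $N_n=O(1+1/\alpha_n)$, so $n\alpha_n/\log n\to\infty$ is sufficient.

\begin{assumption}[Smoothness w.r.t.\ $\theta$]\label{as:smooth}
The point $\theta_0$ is interior to $\Theta$. The functions $\psi(x;\cdot)$ and $\Delta_x\psi(x;\cdot)$ are $C^2$ on a ball around $\theta_0$, and $W(\xi;\cdot)$ is $C^s$ on a ball around $\bar\theta$, where $s=\lfloor p/2\rfloor+1$. All these derivatives are uniformly bounded. With $J=J_\theta\psi(X;\theta_0)$, the columns of $D(Z)=E[J\mid Z]$ are linearly independent in $L^2$.
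\end{assumption}
This asks for more derivatives in $\theta$ than \citet{kremer2024} do. They exist and are bounded if $\psi$ is jointly smooth and the data space is compact. The rank condition is weaker than theirs, which demands $\operatorname{rank}D(Z)=p$ a.s.\ and hence $p\le m$.

Write $\psi_0=\psi(X;\theta_0)$. The limit instrument $G(z)\in\R^{q\times p}$ is the unique matrix with columns in $\cG$ such that
\begin{align}
E[g^TVG]=E[g^TD]\quad\text{for all }g\in\cG.\label{eq:G}
\end{align}
For $\gamma_z=\infty$ we have $G=V^{-1}D$. For $\gamma_z<\infty$, \eqref{eq:G} is the weak form of a second-order elliptic equation in $z$. Put
\[
\cI=E[G^TVG],\qquad\Sigma=\cI^{-1}E[G^T\psi_0\psi_0^TG]\,\cI^{-1}.
\]
With $\Lambda_n(z)=e(z)\big(E[e^\dagger W(\xi;\bar\theta)e]+\alpha_nI\big)^{-1}e(z)^\dagger$, the two bias vectors are
\[
b=E[G^T\Delta_x\psi(X;\theta_0)],\qquad\beta_n=E\big[(J-W(\xi;\bar\theta)G)^T\Lambda_n(Z)\psi_0\big].
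\]
Finally, let $\eta_n=\frac{\epsilon_n}{2\gamma_z}\esssup_z\sup_{\|h\|_\alpha\le1}|\Delta_zh(z)|$. This is zero for $\gamma_z=\infty$, and it is $O(\epsilon_n/\sqrt{\alpha_n})$ for a fixed smooth kernel on a compact domain.

\begin{theorem}[Expansion of SMM]\label{th:smm}
Let Assumptions~\ref{as:id}--\ref{as:reg} hold, and let $\epsilon_n\to0$ and $\eta_n\to0$. Then $\hat\theta\pto\theta_0$. If Assumption~\ref{as:smooth} holds as well, then $\cI$ is invertible, $\beta_n=O(N_n)$, and
\[
\hat\theta-\theta_0=-\cI^{-1}\Big(E_n[G^T\psi_0]+\frac{\epsilon_n}2\,b+\frac{\beta_n}{n}\Big)+o_p\Big(\frac1{\sqrt n}+\epsilon_n+\frac{N_n}n\Big).
\]
In particular, $\hat\theta-\theta_0=O_p(n^{-1/2})$ if $\epsilon_n=O(n^{-1/2})$ and $N_n=O(\sqrt n)$. If $\epsilon_n=o(n^{-1/2})$ and $N_n=o(\sqrt n)$, then $\sqrt n(\hat\theta-\theta_0)\dto\mathrm N(0,\Sigma)$.
\end{theorem}

The same vector $b$ gives a criterion for inconsistency when $\epsilon$ does not vanish.

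\begin{theorem}[Fixed entropic parameter]\label{th:fixed}
Let Assumptions~\ref{as:id}--\ref{as:smooth} hold with $\gamma_z=\infty$ and $b\ne0$. For every fixed $\epsilon>0$, with at most one exception, there is $\delta>0$ such that $\Pr(|\hat\theta-\theta_0|>\delta)\to1$.
\end{theorem}

As an example, take $f(t;\theta)=\theta^1t^2+\theta^2t+\theta^3$. Then $\Delta_x\psi(X;\theta_0)$ is $2\theta_0^1/\gamma_t$ times the third column of $J$. Hence $b\ne0$ whenever $\theta_0^1\ne0$, and the entropic bias shifts the intercept by $-\epsilon\theta_0^1/\gamma_t$. The kernel experiments of \citet{kremer2024} use $\epsilon\le10^{-2}$ and $n=1000$, so $\epsilon<n^{-1/2}$ and their findings are compatible with ours.

Our main result shows that Pair-SMM has the centered limit of Theorem~\ref{th:smm} under Assumption~\ref{as:reg}, without further conditions on the tuning parameters.

\begin{theorem}[Pair-SMM]\label{th:pair}
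Let Assumptions~\ref{as:id}--\ref{as:reg} hold. Then $\check\theta\pto\theta_0$. If Assumption~\ref{as:smooth} holds as well, we have the following.
\begin{enumerate}
\item[(i)] $\check\theta-\theta_0=-\cI^{-1}E_n[G^T\psi_0]+o_p(n^{-1/2})$, and hence $\sqrt n(\check\theta-\theta_0)\dto\mathrm N(0,\Sigma)$.
\item[(ii)] Let $\check\psi_i=\psi(X_i;\check\theta)$, $\check J_i=J_\theta\psi(X_i;\check\theta)$, $\check G_i=\sum_j\Pi_{ij}\check J_j$ and $\check\cI=n^{-1}\sum_i\check G_i^T\check J_i$. Then
\[
\check\cI^{-1}\Big(\frac1n\sum_i\check G_i^T\check\psi_i\check\psi_i^T\check G_i\Big)\check\cI^{-1}\pto\Sigma .
\]
\item[(iii)] If $\gamma_z=\infty$, $W=\psi\psi^T$ and $\bar\theta=\theta_0$, then $\Sigma=E\big[D^TE[\psi_0\psi_0^T\mid Z]^{-1}D\big]^{-1}$, which is the efficiency bound of \citet{chamberlain1987}. Moreover, $n\big(\check Q(\theta_0)-\check Q(\check\theta)\big)\dto\chi^2_p$.
\end{enumerate}
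\end{theorem}

The consistent first stage in (iii) can be obtained from a preliminary run with any constant first stage that satisfies Assumption~\ref{as:w}. The linear term in (i) does not depend on $\alpha_n$. Choosing among finitely many admissible sequences $\alpha_n$ by an arbitrary data-driven rule therefore leaves the limit unchanged.

\subsection{Kernel Implementation}\label{sec:kernel}

Let $K\in\R^{nq\times nq}$ be the Gram matrix with blocks $K_{ij}=e_ie_j^\dagger$. For a scalar RKHS and $\gamma_z=\infty$ its entries are $k(Z_i,Z_j)$. For $\gamma_z<\infty$ it also contains derivatives of $k$.

\begin{proposition}[Closed form]\label{prop:closed}
We have $M=K\big(\operatorname{diag}(W_1,\dots,W_n)K+n\alpha I\big)^{-1}$. For $S=\{i,j\}$ let $M_S$ be the corresponding $2\times2$ block submatrix and let $W_S=\operatorname{diag}(W_i,W_j)$. Then $\Pi_{ij}$ is the $(i,j)$ block of $(I-M_SW_S)^{-1}M_S$. For $q=1$ this reads
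\[
\Pi_{ij}=\frac{M_{ij}}{(1-W_iM_{ii})(1-W_jM_{jj})-W_iW_jM_{ij}^2}.
\]
\end{proposition}

Pair-SMM thus adds $O(n^2)$ operations to the $O(n^3)$ inversion that Kernel-SMM already needs. The next result translates the leverage conditions into conditions on $\alpha_n$.

\begin{proposition}[Admissible regularization]\label{prop:rkhs}
Let $\cH$ be a fixed separable Hilbert space, dense in $L^2(P_Z;\R^m)$, on which $e(z)$ is uniformly bounded, and let $\alpha_n\to0$. Then Assumption~\ref{as:h} holds and $N_n=O(1/\alpha_n)$. If $\gamma_z=\infty$, $\cH$ is a direct sum of Gaussian RKHSs, and $Z$ takes values in $[0,1]^{d_z}$ with a density bounded away from zero, then $N_n=O\big(\log^{2d_z}(1/\alpha_n)\big)$.
\end{proposition}

The widest range in \citet{bennett2023} is $\alpha_n\gg n^{-1/2}$, which needs a $\sqrt n$-convergent first stage. For smooth moment functions, Theorem~\ref{th:smm} gives efficiency of kernel VMM in this range with any consistent first stage. In the Gaussian case above it also allows $\alpha_n=\exp(-n^c)$ for $0<c<1/(4d_z)$. For Pair-SMM the corresponding ranges are $\alpha_n\gg(\log n)/n$ and $0<c<1/(2d_z)$.

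\section{Sharpness Results}\label{sec:sharp}

\paragraph{The entropic parameter}
The example of Proposition~\ref{prop:counter} with $\gamma_z=\infty$ and $\alpha_n\to0$ satisfies our assumptions with $N_n\le2$. Its error is exactly $-\epsilon_n/(2+\epsilon_n)$. So $\epsilon_n=O(n^{-1/2})$ is in general necessary for the parametric rate, and $\epsilon_n=o(n^{-1/2})$ for a centered limit.

\paragraph{The leverage}
Let $Z$ be uniform on $[0,1]$, let the confounder $U$ be an independent uniform sign, and consider
\[
T=\pi(Z)+U,\qquad\pi(z)=\operatorname{sign}(2z-1),\qquad Y=U,\qquad\psi(x;\theta)=y-\theta t .
\]
Take $\Theta=[-1,1]$, $\gamma_t=\gamma_y=1$, $\gamma_z=\infty$ and $\bar\theta_n=\theta_0=0$. The Laplacian vanishes and both the transport and the residual weight equal $1$, so SMM and VMM coincide.

\begin{proposition}[Leverage thresholds]\label{prop:sharp}
In this model the following holds.
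\begin{enumerate}
\item[(a)] Let $k(z,z')=\sum_{l\in\mathbb Z}\kappa_l\cos(2\pi l(z-z'))$ with summable $\kappa_l=\kappa_{-l}>0$. Every sequence $N_n\to\infty$ is attained, for large $n$, by some $\alpha_n\to0$. If also $N_n\log n=o(n)$, then
\[
\hat\theta=E_n[\pi(Z)U]+\frac{N_n}n+o_p\Big(\frac1{\sqrt n}+\frac{N_n}n\Big),\qquad\check\theta=E_n[\pi(Z)U]+o_p(n^{-1/2}).
\]
\item[(b)] There are $\cH_n$ and $\alpha_n$ that satisfy Assumption~\ref{as:h} with $N_n\log n/n\to2$ and for which $\sqrt n\,|\check\theta-\theta_0|\pto\infty$.
\end{enumerate}
\end{proposition}

In the setting of (a), SMM and VMM are $\sqrt n$-consistent if and only if $N_n=O(\sqrt n)$, and efficient if and only if $N_n=o(\sqrt n)$, whereas Pair-SMM is efficient throughout. By (b), Theorem~\ref{th:pair} fails if Assumption~\ref{as:reg} is weakened to $N_n\log n=O(n)$. Part (b) uses a sieve, and we do not claim that the logarithm is needed for every fixed kernel.

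\section{Related Work}\label{sec:related}

The estimator \eqref{eq:smm} and its transport weight are due to \citet{kremer2024}. For finitely many unconditional moments, Wasserstein projections were studied by \citet{blanchet2019} and \citet{lin2024}. \citet{schennach2025} prove asymptotic normality of an optimally transported generalized method of moments (GMM), with a sandwich covariance analogous to $\Sigma$.

Ridge-regularized GMM with a continuum of moments goes back to \citet{carrasco2000}. The analysis closest to ours is that of \citet{bennett2023}, which also covers nonsmooth moment functions that we exclude. \citet{li2026} establish asymptotic normality for an unweighted kernel criterion and reach efficiency through an additional Newton step. For sieve GMM and empirical likelihood with $\ell$ basis functions, \citet{donald2003} prove efficiency under a growth condition that in our notation is $N_n\ell^2=o(n)$. The term $\beta_n/n$ is a regularized form of the classical many-moment bias \citep{nagar1959,newey2004}; see \citet{carrasco2012} for regularized linear IV.

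Removing own-observation terms is the idea of jackknife IV \citep{angrist1999}, which \citet{hansen2014} combine with a ridge penalty in linear models. The jackknife GMM of \citet{newey2009} deletes the diagonal but keeps the full-sample weight matrix. Their theory allows weak identification and needs about $\ell^3=o(n)$ for $\ell$ moments. \citet{kezdi2002} use leave-one-out weight matrices in minimum distance estimation, and \citet{lavergne2013} use an off-diagonal criterion based on local smoothing. Pair-SMM builds on these ideas.

The efficiency bound can also be reached by estimating the optimal instrument in a separate step, possibly with sample splitting \citep{newey1990,chen2020}. To our knowledge, what is new here is that the global minimizer of a weighted GMM-type criterion, with weights estimated on the same sample, reaches it for nonlinear heteroskedastic models in the whole range $N_n=o(n/\log n)$. Our variance calculation uses deletion differences in the tradition of \citet{efron1981}. \citet{chen2022} use a first-order version of this device to avoid sample splitting.

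\section{Conclusion}

Weighting moments by transport geometry is compatible with $\sqrt n$-inference, but for SMM itself this restricts both the entropic parameter and the leverage. We identified the thresholds and showed that dropping the Laplacian and deleting pairs extends the admissible leverage from $\sqrt n$ to almost $n$. Our analysis assumes bounded moment functions that are smooth in the parameter, and Hilbert spaces of instruments. It does not cover neural instrument classes, and for SMM with fixed $\epsilon$ and finite $\gamma_z$ it provides only the counterexample. The finite-sample performance and the robustness of Pair-SMM to corrupted data remain to be studied.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Previous Results}

\begin{lemma}[Theorem~7.7.1, \citet{tropp2015}]\label{lem:tropp}
Let $Y_i$ be finitely many independent, centered, symmetric random matrices with $\|Y_i\|\le\ell$ and $\sum_iE[Y_i^2]\preceq\mathsf V$, and let $v=\|\mathsf V\|>0$. For $t\ge\sqrt v+\ell/3$,
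\[
\Pr\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le\frac{8\operatorname{Tr}\mathsf V}{v}\exp\Big(-\frac{t^2/2}{v+\ell t/3}\Big).
\]
\end{lemma}

\begin{lemma}[Sobolev embedding; Theorem~4.12, \citet{adams2003}]\label{lem:sobolev}
Let $\cN\subset\R^p$ be an open ball and $s=\lfloor p/2\rfloor+1$. There is a constant $C$ such that for all real $F\in C^s(\cN)$ and distinct $\vartheta,\vartheta'\in\cN$,
\[
|F(\vartheta)|+\frac{|F(\vartheta)-F(\vartheta')|}{|\vartheta-\vartheta'|^{1/4}}\le C\Big(\sum_{|\iota|\le s}\int_\cN|\partial^\iota F|^2\Big)^{1/2}.
\]
\end{lemma}

\subsection{Spectrum of the Weight Operator}

Assumptions~\ref{as:id}--\ref{as:reg} are in force up to the end of Appendix~\ref{app:pair}. We mostly drop the index $n$ and put $\nu=N/n$, so that $1/n\le\nu\to0$. Statements hold almost surely and for large $n$. Constants $C$ depend on neither $n$ nor $\vartheta$.

We equip $\cH$ with the inner product of $\|\cdot\|_\alpha$, which for each $n$ is equivalent to the original norm. Norms and inner products without subscript, Hilbert--Schmidt norms and adjoints $^*$ refer to this structure. The matrices $M$, $\Pi_{ij}$ and $\Lambda_n$ are unaffected. Each is a block of a quadratic form obtained by maximizing a linear functional of $h$ minus a quadratic penalty, and this description does not involve the inner product. By definition,
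\[
\|e(Z)\|_\HS^2\le N,\qquad E[e^*e]\preceq I,\qquad\alpha\|h\|_\cH^2=\langle h,Lh\rangle\quad\text{with }L=I-E[e^*e].
\]
As functions of $\vartheta$, define
\[
B_i=\frac1ne_i^*W(\xi_i;\vartheta)e_i,\qquad\hat A_S=L+\sum_{i\notin S}B_i,\qquad A=L+E[e^*W(\xi;\vartheta)e].
\]
Let $c_1=\min\{1,c_0\}/4$, so that $A(\bar\theta)\succeq4c_1I$. Fix an open ball $\cN$ around $\bar\theta$ on which $\sup_\xi|W(\xi;\vartheta)-W(\xi;\bar\theta)|\le c_1/2$, contained in the ball of Assumption~\ref{as:smooth} when that assumption is made. On $\cN$ we have $A\succeq c_1I$ and $\|B_i\|_\HS\le C\nu$. After changing $\bar\theta_n$ on an event of vanishing probability, we may assume $\bar\theta_n\in\cN$.

For $|S|\le4$, let $\cE_S$ be the event that $n^{-1}\sum_{i\notin S}e_i^*e_i\preceq2I$ and that $\hat A_S\succeq c_1I$ on all of $\cN$. Let $R_S=\hat A_S^{-1}$ on $\cE_S$ and $R_S=0$ otherwise. Then $R_S$ does not depend on the observations in $S$. Put $\cE=\bigcap_{|S|\le4}\cE_S$ and $\hat R=R_\emptyset(\bar\theta_n)$.

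\begin{lemma}\label{lem:event}
We have $\Pr(\cE^c)=o(n^{-a})$ for every $a>0$, and $\|\hat R-A(\bar\theta)^{-1}\|\pto0$.
\end{lemma}
\begin{proof}
Let $F(\xi)$ be $I$ or $W(\xi;\bar\theta)$, and let $Y_i=n^{-1}(e_i^*F(\xi_i)e_i-E[e^*Fe])$. Then $\|Y_i\|\le C\nu$ and $\sum_iE[Y_i^2]\preceq C\nu E[e^*e]$. The same bounds hold when $e$ is restricted to a finite-dimensional subspace. There we apply Lemma~\ref{lem:tropp} with $\mathsf V=C\nu(E[e^*e]+P)$ for a rank-one projection $P$. This choice gives $C\nu\le v\le2C\nu$ and $\operatorname{Tr}\mathsf V/v\le N+1$. Letting the subspaces increase to a dense subspace, we obtain for every fixed $t>0$ a constant $c_t>0$ with
\[
\Pr\big(\|(E_n-E)[e^*Fe]\|>t\big)\le8(N+1)\exp(-c_tn/N).
\]
By Assumption~\ref{as:reg} this is $o(n^{-a})$ for every $a$.

Suppose both deviations are at most $c_1$. Then $E_n[e^*e]\preceq2I$, and for $|S|\le4$ and $\vartheta\in\cN$,
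\[
\|\hat A_S(\vartheta)-A(\bar\theta)\|\le\|\hat A_\emptyset(\bar\theta)-A(\bar\theta)\|+2\sup_\xi|W(\xi;\vartheta)-W(\xi;\bar\theta)|+C\nu\le3c_1 .
\]
Hence $\cE$ occurs. At $\vartheta=\bar\theta_n$ the middle expression is $o_p(1)$, which gives the second claim.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:closed}}
\begin{proof}
Stack the $e_i$ into $\mathbf e:\cH\to\R^{nq}$ and let $\mathbf W=\operatorname{diag}(W_1,\dots,W_n)$. The formula for $M$ follows from $(\mathbf e^\dagger\mathbf W\mathbf e+n\alpha I)^{-1}\mathbf e^\dagger=\mathbf e^\dagger(\mathbf WK+n\alpha I)^{-1}$.

For $S=\{i,j\}$ let $\tilde M$ have the blocks $n^{-1}e_a\hat A_S^{-1}e_b^*$, $a,b\in S$, evaluated at $\bar\theta_n$. Then $\tilde M_{ij}=\Pi_{ij}$. The identity $\hat A_S^{-1}=\hat A_\emptyset^{-1}+\hat A_\emptyset^{-1}(B_i+B_j)\hat A_S^{-1}$ yields
\begin{align}
\tilde M=M_S+M_SW_S\tilde M.\label{eq:woodbury}
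\end{align}
Thus $(I-M_SW_S)(I+\tilde MW_S)=I$. So $I-M_SW_S$ is invertible and $\tilde M=(I-M_SW_S)^{-1}M_S$. The scalar formula follows by inverting a $2\times2$ matrix.
\end{proof}

\begin{lemma}\label{lem:compare}
On $\cE$, the operator norms satisfy $\|M\|\le C$ and $\|\Pi-M\|\le C\nu$.
\end{lemma}
\begin{proof}
We have $\|M\|\le\|\hat R\|\,\|E_n[e^*e]\|\le C$, and all blocks of $M$ and $\tilde M$ have norm at most $C\nu$. Let $F_i=(I-M_{ii}W_i)^{-1}=I+O(\nu)$. The $(i,j)$ and $(j,j)$ blocks of \eqref{eq:woodbury} give
\[
\Pi_{ij}=F_iM_{ij}(I+W_j\tilde M_{jj}),\qquad\tilde M_{jj}=F_jM_{jj}+F_jM_{ji}W_i\Pi_{ij}.
\]
The first equation shows $|\Pi_{ij}|\le C|M_{ij}|$. Inserting the second into the first, we get for $i\ne j$
\[
\Pi_{ij}=F_iM_{ij}(I+W_jF_jM_{jj})+O(|M_{ij}|^3).
\]
The leading terms form the off-diagonal part of $M$, multiplied on both sides by block-diagonal matrices $I+O(\nu)$. This matrix is within $C\nu$ of $M$. For the remainder, $\sum_j|M_{ij}|^3\le C\nu\sum_j|M_{ij}|^2\le C\nu q\|M\|^2$, and the same holds for column sums. By Schur's test its operator norm is at most $C\nu$.
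\end{proof}

\subsection{Consistency and Proof of Theorem~\ref{th:fixed}}

For a bounded function $u(\xi)\in\R^m$, let $g_u\in\cG$ solve $E[g^TVg_u]=E[g^Tu]$ for all $g\in\cG$. It exists and is unique by the Riesz theorem, because $c_0I\preceq V\preceq CI$. The columns of $G$ are $G_l=g_{J_l}$. Put
\[
h_u=A(\bar\theta)^{-1}E[e^*u],\qquad\cB(u,v)=E[g_u^TVg_v]=E[g_u^Tv],\qquad\cB_n(u,v)=\langle E_n[e^*u],\hat RE_n[e^*v]\rangle .
\]
By the density condition in Assumption~\ref{as:h}, $\cB(u,u)=0$ if and only if $E[u\mid Z]=0$. In particular, Assumption~\ref{as:smooth} makes $\cI=(\cB(J_l,J_r))_{l,r}$ positive definite. The Cauchy--Schwarz inequality gives
\begin{align}
\|E[e^*u]\|^2\le E|u|^2,\qquad\|E_n[e^*u]\|^2\le2E_n|u|^2\quad\text{on }\cE.\label{eq:cs}
\end{align}

\begin{lemma}\label{lem:form}
For bounded $u$ we have $\|eh_u-g_u\|_{L^2}\to0$ and $\|\hat RE_n[e^*u]-h_u\|\pto0$. If $u_\theta,v_\theta$ are uniformly bounded and continuous in $\theta$ on a compact set, then $\cB(u_\theta,v_\theta)$ is continuous and $\sup_\theta|(\cB_n-\cB)(u_\theta,v_\theta)|\pto0$.
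\end{lemma}
\begin{proof}
The element $h_u$ minimizes
\[
\langle h,A(\bar\theta)h\rangle-2E[u^Teh]+\cB(u,u)=E[(eh-g_u)^TV(eh-g_u)]+\alpha\|h\|_\cH^2 .
\]
The minimum tends to zero by Assumption~\ref{as:h}, which proves the first claim. The second follows from $E\|(E_n-E)[e^*u]\|^2\le C\nu$ and Lemma~\ref{lem:event}. For fixed $u,v$ we conclude that $\cB_n(u,v)=E[v^Teh_u]+o_p(1)\pto\cB(u,v)$.

Let $\omega_\delta(\xi)=\sup_{|\theta-\theta'|\le\delta}(|u_\theta-u_{\theta'}|+|v_\theta-v_{\theta'}|)$. By dominated convergence, $E[\omega_\delta^2]\to0$ as $\delta\to0$. Moving $\theta$ by at most $\delta$ changes $\cB(u_\theta,v_\theta)$ by at most $CE[\omega_\delta^2]^{1/2}$. On $\cE$ it changes $\cB_n(u_\theta,v_\theta)$ by at most $CE_n[\omega_\delta^2]^{1/2}$, by \eqref{eq:cs}. A finite $\delta$-net and the law of large numbers complete the proof.
\end{proof}

Write $\psi_\theta=\psi(X;\theta)$ and $d(z)h=\frac\epsilon{2\gamma_z}\Delta_zh(z)$, so that $\|d(Z)\|\le\eta$. On $\cE$, solving the maximization in \eqref{eq:smm} gives
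\begin{align}
\hat Q(\theta)=\langle E_n[\phi_\theta],\hat RE_n[\phi_\theta]\rangle,\qquad\phi_\theta=e^*\big(\psi_\theta+\tfrac\epsilon2\Delta_x\psi_\theta\big)+d^*\psi_\theta.\label{eq:phi}
\end{align}

\begin{lemma}\label{lem:lin}
Let $(Q_n,\theta_n)$ be $(\check Q,\check\theta)$, or $(\hat Q,\hat\theta)$ with $\epsilon,\eta\to0$. Then $\theta_n\pto\theta_0$. Under Assumption~\ref{as:smooth},
\begin{align*}
\theta_n-\theta_0&=-(\cI^{-1}+o_p(1))\tfrac12\nabla Q_n(\theta_0),\\
Q_n(\theta_0)-Q_n(\theta_n)&=(\theta_n-\theta_0)^T(\cI+o_p(1))(\theta_n-\theta_0).
\end{align*}
\end{lemma}
\begin{proof}
On $\cE$ the difference $Q_n(\theta)-\cB_n(\psi_\theta,\psi_\theta)$ is uniformly $O(\nu)$ in the first case, by Lemma~\ref{lem:compare}. In the second case it is uniformly $O(\epsilon+\eta)$, by \eqref{eq:cs} and \eqref{eq:phi}. Under Assumption~\ref{as:smooth} the same bounds hold for its second derivatives near $\theta_0$.

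By Lemma~\ref{lem:form}, $Q_n$ converges uniformly in probability to $\cB(\psi_\theta,\psi_\theta)$. This function is continuous, nonnegative and zero only at $\theta_0$. Since $\Theta$ is compact, $\theta_n\pto\theta_0$.

Likewise, on a small closed ball around $\theta_0$, $\frac12\partial_l\partial_rQ_n$ converges uniformly to the continuous function $\cB(\partial_l\psi_\theta,\partial_r\psi_\theta)+\cB(\partial_l\partial_r\psi_\theta,\psi_\theta)$. Its value at $\theta_0$ is $\cI_{lr}$, because $g_{\psi_0}=0$. As $\nabla Q_n(\theta_n)=0$ with probability tending to one, both identities follow from Taylor's formula with integral remainder.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:fixed}}
\begin{proof}
Let $u_\theta=\psi_\theta+\frac\epsilon2\Delta_x\psi_\theta$. Since $d=0$, \eqref{eq:phi} and Lemma~\ref{lem:form} show that $\hat Q$ converges uniformly in probability to the continuous function $Q_\epsilon(\theta)=\cB(u_\theta,u_\theta)$. Using $g_{\psi_0}=0$ we find
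\[
\nabla Q_\epsilon(\theta_0)=\epsilon\big(b+\tfrac\epsilon2b'\big),\qquad b'_l=\cB(\partial_l\Delta_x\psi_{\theta_0},\Delta_x\psi_{\theta_0}).
\]
As $b\ne0$, this vanishes for at most one $\epsilon>0$. For every other $\epsilon$ the interior point $\theta_0$ does not minimize $Q_\epsilon$. The minimum of $Q_\epsilon$ over some closed ball around $\theta_0$ then exceeds $\min_\Theta Q_\epsilon$, and uniform convergence gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:smm} (Expansion of SMM)}

From now on Assumption~\ref{as:smooth} holds. For a scalar-, vector- or operator-valued function $F$ of $\vartheta$, define pointwise in $\vartheta\in\cN$
\[
\|F\|_s=\sum_{|\iota|\le s}\frac{\|\partial^\iota F(\vartheta)\|}{\iota!},
\]
and define $\|F\|_{s,\HS}$ in the same way with the Hilbert--Schmidt norm. Leibniz's rule gives $\|F_1F_2\|_s\le\|F_1\|_s\|F_2\|_s$ and $\|F_1F_2F_3\|_{s,\HS}\le\|F_1\|_s\|F_2\|_{s,\HS}\|F_3\|_s$. The derivatives of $A$ are bounded because $E[e^*e]\preceq I$, and those of $\hat A_S$ are bounded on $\cE_S$ for the analogous reason. The event $\cE_S$ does not depend on $\vartheta$. Repeated use of $\partial(A^{-1})=-A^{-1}(\partial A)A^{-1}$ therefore gives
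\begin{align}
\|A^{-1}\|_s\le C,\qquad\|R_S\|_s\le C,\qquad\|B_i\|_{s,\HS}\le C\nu.\label{eq:jets}
\end{align}

We call a random vector or operator $v=v(\xi_i)$, free of $\vartheta$, \emph{regular} if $\|v\|_\HS^2\le CN$ and $E[vv^*]\preceq CI$. Examples are $e_i^*$, the vectors $e_i^*u$ for bounded $u$, the vectors $d(Z_i)^*u$ when $\eta\le1$, and sums and centered versions of such vectors. If $v$ is regular and $F$ is independent of $\xi_i$, integrating over $\xi_i$ in each derivative gives
\begin{align}
E\|v^*F\|_{s,\HS}^2\le C\,E\|F\|_{s,\HS}^2.\label{eq:iso}
\end{align}
By taking adjoints the same holds for $Fv$. This bound loses no factor $N$.

\begin{lemma}[First stage]\label{lem:first}
Let $F_n$ be random $C^s$ maps from $\cN$ to Hilbert spaces with $\sup_\vartheta E\|F_n\|_s^2\le C\sigma_n^2$. Then $\sup_\vartheta\|F_n(\vartheta)\|=O_p(\sigma_n)$ and $\|F_n(\bar\theta_n)-F_n(\bar\theta)\|=o_p(\sigma_n)$.
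\end{lemma}
\begin{proof}
Applying Lemma~\ref{lem:sobolev} to $\langle F_n,w\rangle$ for all unit vectors $w$ extends it to Hilbert-valued maps, with a constant that does not depend on the space. Its right-hand side is $O_p(\sigma_n)$ by Fubini's theorem and Markov's inequality. Finally, $|\bar\theta_n-\bar\theta|^{1/4}=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smm}]
Since $\Lambda_n=eA(\bar\theta)^{-1}e^*$, we have $|\Lambda_n|\le CN$ and $\beta_n=O(N)$. By Lemma~\ref{lem:lin} it remains to expand $\nabla\hat Q(\theta_0)$. Fix a coordinate $l$ and consider the regular vectors
\[
a_i=(e_i^*+d(Z_i)^*)\psi(X_i;\theta_0),\qquad f_i=\partial_l\phi_{\theta_0}(\xi_i).
\]
By \eqref{eq:cmr}, $E[a_i]=0$. Let $\bar a,\bar f$ denote the sample means. On $\cE$,
\begin{align}
\tfrac12\partial_l\hat Q(\theta_0)=\langle\bar a,\hat R\bar f\rangle+\tfrac\epsilon2\langle E_n[e^*\Delta_x\psi_{\theta_0}],\hat R\bar f\rangle.\label{eq:score}
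\end{align}
There we also have $\|\bar f-E_n[e^*J_l]\|\le C(\epsilon+\eta)$. By Lemma~\ref{lem:form} the second term is thus $\frac\epsilon2b_l+o_p(\epsilon)$.

For the first term let $h(\vartheta)=A(\vartheta)^{-1}E[f_1]$. Then $\|h\|_s\le C$ and $\|h(\bar\theta)-h_{J_l}\|\le C(\epsilon+\eta)$, so $eh(\bar\theta)\to G_l$ in $L^2$. Define
\[
r_i(\vartheta)=f_i-e_i^*W(\xi_i;\vartheta)e_ih(\vartheta)-Lh(\vartheta).
\]
These vectors are independent and centered, and \eqref{eq:iso} gives $E\|r_i\|_s^2\le CN(1+E\|e_ih\|_s^2)\le CN$. Their sample mean is $\bar r=\bar f-\hat A_\emptyset h$, so on $\cE$
\[
\hat R\bar f=h(\bar\theta_n)+\hat R\,\bar r(\bar\theta_n).
\]
We apply Lemma~\ref{lem:first} to $\bar r$ with $\sigma_n^2=\nu$ and to $\langle\bar a,h\rangle$ with $\sigma_n^2=1/n$. Together with $\|\bar a\|=O_p(\sqrt\nu)$ and Lemma~\ref{lem:event}, this yields
\[
\langle\bar a,\hat R\bar f\rangle=\langle\bar a,h\rangle+\langle\bar a,A^{-1}\bar r\rangle+o_p(n^{-1/2}+\nu),
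\]
where $h$, $A$, $W$ and $r_i$ are evaluated at $\bar\theta$ for the rest of the proof.

The difference $\langle\bar a,h\rangle-E_n[G_l^T\psi_0]$ is a mean of independent centered variables with second moment at most $C(\|eh-G_l\|_{L^2}^2+\eta^2)\to0$. Hence
\begin{align}
\langle\bar a,h(\bar\theta)\rangle=E_n[G_l^T\psi_0]+o_p(n^{-1/2}).\label{eq:linear}
\end{align}

Next write $\langle\bar a,A^{-1}\bar r\rangle=n^{-2}\sum_{i,j}\langle a_i,A^{-1}r_j\rangle$. Off-diagonal terms are centered, and they are uncorrelated unless they belong to the same unordered pair. Their total has second moment at most $2n^{-2}E[\langle a_1,A^{-1}r_2\rangle^2]\le CN/n^2=o(1/n)$. The diagonal part has variance at most $CN^2/n^3=o(1/n)$ and mean $n^{-1}E\langle a_1,A^{-1}r_1\rangle$.

In this mean we may replace $r_1$ by $r_1+Lh$, because $E[a_1]=0$. Moreover,
\[
\|a_1-e_1^*\psi_0\|\le C\eta,\qquad E\|r_1+Lh-e_1^*(J_l-WG_l)\|^2\le CN\big(\epsilon^2+\eta^2+\|eh-G_l\|_{L^2}^2\big)=o(N).
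\]
By Cauchy--Schwarz, $E\langle a_1,A^{-1}r_1\rangle=E[\psi_0^T\Lambda_n(J_l-WG_l)]+o(N)=\beta_{n,l}+o(N)$. Inserting these results into \eqref{eq:score} gives
\[
\tfrac12\nabla\hat Q(\theta_0)=E_n[G^T\psi_0]+\tfrac\epsilon2b+\beta_n/n+o_p(n^{-1/2}+\epsilon+\nu).
\]
The expansion follows from Lemma~\ref{lem:lin}. The last two claims follow from the central limit theorem, since $G^T\psi_0$ is centered and square integrable.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pair} (Pair-SMM)}\label{app:pair}

The previous proof leaves an error $o_p(\nu)$, which is too large when $N\gg\sqrt n$. We now keep the random inverses and estimate how they change when observations are deleted. Fix a coordinate $l$ and put
\[
a_i=e_i^*\psi(X_i;\theta_0),\qquad\mu=E[e^*J_l],\qquad w_i=e_i^*J_l(X_i)-\mu,\qquad h(\vartheta)=A(\vartheta)^{-1}\mu .
\]
The vectors $a_i$ and $w_i$ are centered and regular, and $\|\mu\|+\|h\|_s\le C$. We abbreviate $R_{\{1,2\}}$ to $R_{12}$, and similarly for other sets.

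\begin{lemma}[Deletion bounds]\label{lem:delete}
Uniformly in $\vartheta\in\cN$,
\begin{align}
E\|\langle a_1,R_{12}\mu-h\rangle\|_s^2&\le C\nu,\label{eq:d1}\\
E\|\langle a_1,(R_{12}-R_{123})\mu\rangle\|_s^2&\le C\nu/n,\label{eq:d2}\\
E\|\langle a_1,R_{12}w_2\rangle\|_s^2&\le CN,\label{eq:d3}\\
E\|\langle a_1,(R_{12}-R_{123})w_2\rangle\|_s^2&\le C\nu^2,\label{eq:d4}\\
E\|\langle a_1,(R_{12}-R_{123}-R_{124}+R_{1234})w_2\rangle\|_s^2&\le C\nu^3/n.\label{eq:d5}
\end{align}
\end{lemma}
\begin{proof}
The bound \eqref{eq:d3} follows directly from \eqref{eq:jets} and \eqref{eq:iso}. For the others let $\mathcal F=\cE_{12}\cap\cE_{123}\cap\cE_{124}\cap\cE_{1234}$. All integrands are at most $CN^2$, and all the asserted rates are at least $n^{-4}$. By Lemma~\ref{lem:event} the contribution of $\mathcal F^c$ is negligible.

The event $\mathcal F$ and the inverses involved do not depend on $\xi_1,\xi_2$. We can therefore multiply the operators by the indicator of $\mathcal F$ and remove $a_1$ and $w_2$ by \eqref{eq:iso}. It remains to bound, on $\mathcal F$, the second moments of the remaining vectors and operators in the norm $\|\cdot\|_{s,\HS}$.

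For \eqref{eq:d1} we use
\[
R_{12}\mu-h=R_{12}(A-\hat A_{12})h=R_{12}\Big(\sum_{i=1}^n(E[B_i]-B_i)h+(B_1+B_2)h\Big).
\]
The terms of the sum are independent and centered, and $E\|B_ih\|_s^2\le CNn^{-2}E\|e_ih\|_s^2\le C\nu/n$. This gives \eqref{eq:d1}.

Next, $R_{12}-R_{123}=-R_{12}B_3R_{123}$, which gives \eqref{eq:d4} by \eqref{eq:jets}. It also gives
\[
\|(R_{12}-R_{123})\mu\|_s^2\le CNn^{-2}\|e_3R_{123}\mu\|_s^2 .
\]
As $R_{123}$ is independent of $\xi_3$, the last norm has bounded second moment by \eqref{eq:iso}. This proves \eqref{eq:d2}.

For \eqref{eq:d5}, subtract $R_{124}-R_{1234}=-R_{124}B_3R_{1234}$ from the identity for $R_{12}-R_{123}$:
\begin{align*}
R_{12}-R_{123}-R_{124}+R_{1234}&=-(R_{12}-R_{124})B_3R_{123}-R_{124}B_3(R_{123}-R_{1234})\\
&=R_{12}B_4R_{124}B_3R_{123}+R_{124}B_3R_{1234}B_4R_{123}.
\end{align*}
In the first product substitute $R_{124}B_3=R_{1234}B_3(I-R_{124}B_3)$. Each product then contains $B_3R_{1234}B_4$ or its adjoint, and all other factors are bounded in $\|\cdot\|_s$. Finally, $R_{1234}e_4^*$ is independent of $\xi_3$, so by \eqref{eq:iso}
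\[
E\|B_3R_{1234}B_4\|_{s,\HS}^2\le\frac{CN^2}{n^4}E\|e_3R_{1234}e_4^*\|_{s,\HS}^2\le\frac{CN^2}{n^4}E\|R_{1234}e_4^*\|_{s,\HS}^2\le\frac{CN^3}{n^4}.\qedhere
\]
\end{proof}

\begin{lemma}[Remainder]\label{lem:rem}
The functions
\[
\mathsf U_1(\vartheta)=\frac1{n^2}\sum_{i\ne j}\langle a_i,R_{ij}\mu-h\rangle,\qquad\mathsf U_2(\vartheta)=\frac1{n^2}\sum_{i\ne j}\langle a_i,R_{ij}w_j\rangle
\]
satisfy $\sup_{\vartheta\in\cN}(|\mathsf U_1|+|\mathsf U_2|)=O_p(\sqrt N/n)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:first} it suffices to bound the second moments of $\partial^\iota\mathsf U_1$ and $\partial^\iota\mathsf U_2$ by $C\nu/n$, for each $\vartheta$ and $|\iota|\le s$.

For $S$ disjoint from $\{i,j\}$ let $\sigma_{ij}^S=\partial^\iota\langle a_i,R_{\{i,j\}\cup S}\,\mu-h\rangle$, omitting the superscript if $S$ is empty. This variable does not depend on the observations in $S$ and integrates to zero over $\xi_i$. By Jensen's inequality in $j$ and exchangeability,
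\[
E[(\partial^\iota\mathsf U_1)^2]\le E\Big[\Big(\frac1n\sum_{i\ne2}\sigma_{i2}\Big)^2\Big]\le\frac1nE[\sigma_{12}^2]+|E[\sigma_{12}\sigma_{32}]|.
\]
The first term is at most $C\nu/n$ by \eqref{eq:d1}. For the second,
\[
E[\sigma_{12}\sigma_{32}]=E\big[(\sigma_{12}-\sigma_{12}^{\{3\}})(\sigma_{32}-\sigma_{32}^{\{1\}})\big],
\]
since each additional product integrates to zero over $\xi_3$ or over $\xi_1$. Cauchy--Schwarz and \eqref{eq:d2} bound it by $C\nu/n$.

Similarly let $\tau_{ij}^S=\partial^\iota\langle a_i,R_{\{i,j\}\cup S}\,w_j\rangle$. This variable does not depend on the observations in $S$, and it integrates to zero over $\xi_i$ as well as over $\xi_j$. For two ordered pairs with underlying sets $F=\{i,j\}$ and $F'=\{i',j'\}$ we have
\[
E[\tau_{ij}\tau_{i'j'}]=E\Big[\sum_{S\subset F'\setminus F}(-1)^{|S|}\tau_{ij}^S\ \sum_{S'\subset F\setminus F'}(-1)^{|S'|}\tau_{i'j'}^{S'}\Big].
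\]
Indeed, a product with $S\ne\emptyset$ integrates to zero over any observation in $S$, and likewise for $S'$. There are at most $2n^2$, $4n^3$ and $n^4$ choices of the two pairs with $|F\cap F'|=2$, $1$ and $0$, respectively. Cauchy--Schwarz and \eqref{eq:d3}--\eqref{eq:d5} give
\[
E[(\partial^\iota\mathsf U_2)^2]\le C\Big(\frac N{n^2}+\frac{\nu^2}n+\frac{\nu^3}n\Big)\le\frac{C\nu}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pair}]
Consistency was shown in Lemma~\ref{lem:lin}.

(i) Since $\Pi_{ji}=\Pi_{ij}^T$, on $\cE$ we have
\[
\tfrac12\partial_l\check Q(\theta_0)=\frac1{n^2}\sum_{i\ne j}\langle a_i,R_{ij}(\bar\theta_n)(\mu+w_j)\rangle=\frac{n-1}n\langle\bar a,h(\bar\theta_n)\rangle+\mathsf U_1(\bar\theta_n)+\mathsf U_2(\bar\theta_n).
\]
The last two terms are $o_p(n^{-1/2})$ by Lemma~\ref{lem:rem}. The first equals $E_n[G_l^T\psi_0]+o_p(n^{-1/2})$, by Lemma~\ref{lem:first} and by \eqref{eq:linear} with $\epsilon=\eta=0$. Lemma~\ref{lem:lin} and the central limit theorem give the claim.

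(ii) We have $\check J_i-J(X_i)\pto0$ and $\check\psi_i-\psi(X_i;\theta_0)\pto0$ uniformly in $i$. By Lemma~\ref{lem:compare}, the $l$-th column of $\check G_i$ differs from $\sum_jM_{ij}J_l(X_j)=e_i\hat RE_n[e^*J_l]$ by $o_p(1)$ in empirical mean square. By Lemma~\ref{lem:form} and $E_n[e^*e]\preceq2I$, the latter may be replaced by $e_ih_{J_l}$. By the same lemma and Markov's inequality it may then be replaced by $G_l(Z_i)$. Hence $n^{-1}\sum_i|\check G_i-G(Z_i)|^2\pto0$. As $\psi$ and $J$ are bounded, Cauchy--Schwarz and the law of large numbers give $\check\cI\pto E[G^TJ]=\cI$, and the middle factor converges to $E[G^T\psi_0\psi_0^TG]$.

(iii) Here $V=E[\psi_0\psi_0^T\mid Z]$ and $G=V^{-1}D$, so $E[G^T\psi_0\psi_0^TG]=\cI=E[D^TV^{-1}D]$ and $\Sigma=\cI^{-1}$. The $\chi^2_p$ limit follows from (i) and the second identity of Lemma~\ref{lem:lin}.
\end{proof}

\subsection{Proofs of the Remaining Propositions}

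\paragraph{Proof of Proposition~\ref{prop:counter}}
\begin{proof}
We first check Assumptions~3.4--3.10 of \citet{kremer2024}. The conditional moment $(1-\theta)\exp(Z)$ vanishes only at the interior point $\theta_0=1$. The data and parameter spaces are compact and $\psi$ is smooth. The classes generated by $\psi$ and its data derivatives are bounded subsets of finite-dimensional spaces, hence Donsker. The gradient covariance is $1+\theta^2\exp(2Z)\ge1$. Both instrument spaces consist of smooth functions and realize every function on $\{0,1\}$. Their unit balls and the derivatives of these are bounded on this two-point support, hence Donsker. The constant first stage admits $\zeta=1/2$, and $\rho=1/4<\zeta$. Finally, $J_\theta\psi=-\exp(Z)$ is bounded and has rank $1=p$.

In both cases the term with $\Delta_zh$ in \eqref{eq:smm} is zero. At the data points, $\psi+\frac\epsilon2\Delta_x\psi=(1-\theta(1+\epsilon/2))\exp(Z)$. Hence $\hat Q(\theta)=c_n(1-\theta(1+\epsilon/2))^2$ with $c_n<\infty$ free of $\theta$. Since $\cH$ contains a positive function, the functional $h\mapsto E_n[\exp(Z)h(Z)]$ is nonzero. Thus $c_n>0$, and the unique minimizer is $1/(1+\epsilon/2)$.
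\end{proof}

\paragraph{Proof of Proposition~\ref{prop:rkhs}}
\begin{proof}
Let $\cG$ be the $L^2$ closure of $\{eh:h\in\cH\}$. Every $g\in\cG$ is approximated arbitrarily well by some $eh$, and $\alpha_n\|h\|_\cH^2\to0$ for each fixed $h$. So Assumption~\ref{as:h} holds. The bound $|e(z)h|^2\le C\|h\|_\cH^2\le C\|h\|_\alpha^2/\alpha_n$ gives $N_n=O(1/\alpha_n)$.

For the kernel $\exp(-c|z-z'|^2)$ we may treat each of the $m$ components separately. By the reproducing property, a derivative of $h$ of order $r$ in a unit direction is bounded by
\[
\|h\|_\cH\big((2r)!\,c^r/r!\big)^{1/2}\le\|h\|_\cH\big((4c)^rr!\big)^{1/2}.
\]
On the cube, the Taylor polynomial $P$ of degree $r-1$ at the origin thus satisfies
\[
\|h-P\|_\infty\le(4cd_z)^{r/2}(r!)^{-1/2}\|h\|_\cH\le C\exp(-r)\|h\|_\cH .
\]
The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ is bounded by $\sqrt{2j+1}$, and $\sum_{j<r}(2j+1)=r^2$. Expanding $P$ in the tensor basis and using the lower bound on the density gives $\|P\|_\infty\le Cr^{d_z}\|P\|_{L^2}$. Consequently
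\[
\|h\|_\infty\le Cr^{d_z}\big(\|h\|_{L^2}+\exp(-r)\|h\|_\cH\big).
\]
For $r=\lceil\log(1/\alpha_n)\rceil$ this is at most $Cr^{d_z}\|h\|_\alpha$, so $N_n\le Cr^{2d_z}$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
Assumptions~\ref{as:id}, \ref{as:w} and \ref{as:smooth} hold with $V=1$, $\psi_0=U$, $J=-T$, $G=-\pi(Z)$ and $\cI=1$. The criterion \eqref{eq:smm} does not depend on $\epsilon$, so we may take $\epsilon=0$.

(a) The RKHS contains the trigonometric polynomials and is dense in $L^2$. The trigonometric basis is orthogonal for $\|\cdot\|_\alpha$, with squared norms $1+\alpha/\kappa_l$. Pairing sines and cosines gives
\[
\Lambda_n(z)=\sup_{\|h\|_\alpha\le1}h(z)^2=\sum_{l\in\mathbb Z}\frac{\kappa_l}{\kappa_l+\alpha_n}\quad\text{for all }z.
\]
This sum is continuous in $\alpha_n$ and increases from $0$ to $\infty$ as $\alpha_n$ decreases to zero, which proves the first claim. As $J-WG=-U$, we get $\beta_n=-N_n$ for large $n$. The expansions follow from Theorems~\ref{th:smm} and \ref{th:pair}.

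(b) Divide $[0,1]$ into $\ell=2\lceil n/\log n\rceil$ equal cells. Let $\cH_n$ consist of the functions that are constant on each cell, with the $L^2$ norm, and let $\alpha_n=n^{-2}$. Then Assumption~\ref{as:h} holds with $\cG=L^2$, and $N_n=\ell/(1+\alpha_n)\sim2n/\log n$.

Put $\delta_n=n\alpha_n/\ell$. If $i\ne j$ lie in the same cell and this cell contains $r$ observations, then $\Pi_{ij}=1/(r-2+\delta_n)$. Otherwise $\Pi_{ij}=0$. Let $\mathsf D$ be the number of cells with exactly two observations. Since $n/\ell=\frac12\log n+o(1)$,
\begin{align*}
E[\mathsf D]&=\tbinom n2\ell^{-1}(1-1/\ell)^{n-2}\sim\tfrac14\sqrt n\log n,\\
E[\mathsf D(\mathsf D-1)]&=\ell(\ell-1)\tbinom n2\tbinom{n-2}2\ell^{-4}(1-2/\ell)^{n-4}\sim E[\mathsf D]^2 .
\end{align*}
By Chebyshev's inequality $\mathsf D/E[\mathsf D]\pto1$.

The entries of $\Pi$ from cells with $r\ge3$ sum to at most $2n$, because $r(r-1)/(r-2)\le2r$. These cells contribute to $n\delta_n\check Q(\theta)$ a quadratic polynomial with coefficients $O(n\delta_n)=o(1)$. As $\ell$ is even, $\pi(Z)$ is constant on each cell, and $U_i'=\pi(Z_i)U_i$ are independent uniform signs, independent of the instruments. Summing over the $\mathsf D$ cells with exactly two members $i,j$, we see that $n\delta_n\check Q(\theta)$ equals, up to a term free of $\theta$,
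\[
\theta^2\Big(2\sum(1+U_i')(1+U_j')+o(1)\Big)-2\theta\Big(\sum(U_i'+U_j'+2U_i'U_j')+o(1)\Big).
\]
Given the instruments, the terms of each sum are independent and identically distributed. Those of the first have mean $1$. Those of the second have mean $0$ and variance $6$. Hence, with probability tending to one, the quadratic is convex with minimizer inside $\Theta$, and $\sqrt{\mathsf D}\,\check\theta\dto\mathrm N(0,3/2)$. Since $\mathsf D/n\pto0$, it follows that $\sqrt n\,|\check\theta|\pto\infty$.
\end{proof}

\end{document}
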